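# CLASSIFICATION OF ISOLATED CRITICAL POINTS UP TO HOMOTOPY AND ADDITION OF SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We classify the isolated critical points of $C^1$ functions on Euclidean spaces under homotopies along which the critical point stays uniformly isolated, the addition of positive squares of new variables being allowed. The complete invariant is the link of the unstable set, taken up to maps that induce isomorphisms in Čech cohomology. Up to such maps, every finite-dimensional compactum with finitely generated cohomology is a link. It follows that the Conley index is not a complete invariant, and that in a sufficiently high dimension there is a continuum of classes with the same critical groups.

**Key words:** *homotopical stability, isolated critical points, critical groups, Conley index, pseudo-isotopy*

**Mathematics Subject Classification:** *58E05, 37B30, 57R80, 49K40*

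## 1 Introduction

Bobylev [1] showed, for suitable smooth functionals, that a local minimum point remains one along any homotopy during which it stays uniformly isolated as a critical point; see the monograph [8]. Under conditions of Palais-Smale type, this principle was extended to continuous functions on complete metric spaces by Ioffe and Schwartzman [12], to the critical groups of an isolated critical point by Corvellec and Hantoute [6], and to global minimum points of lower semicontinuous functions by Corvellec and Motreanu [7]. In finite dimension the Conley index [5] is preserved as well. Each of these results exhibits a homotopically stable property. They lead one to ask for *all* such properties, that is, to ask when two isolated critical points can be joined.

For minimum points, converse statements are discussed in [8], and Kvalheim [16] proved that the proper smooth functions on $\mathbb R^n$ whose only critical point is a minimum form a path-connected space if $n\ne4,5$. For general critical points, the closest works known to us concern other equivalence relations. King [13, 14] studied topological type, and its variation in families without coalescing of critical points. Parusiński [18] classified gradient fields under homotopies that let the critical point split.

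The purpose of this paper is to answer the question for $C^1$ functions on Euclidean spaces, when $f(x)$ is identified with $f(x)+|y|^2$. The descending trajectories issuing from the critical point form a compact space, its *link*. We prove that two critical points can be joined if and only if their links embed in a common finite-dimensional compactum by maps inducing isomorphisms in Čech cohomology, and we determine which links occur up to this relation. No analyticity or conical structure is assumed. Bobylev's theorem in $\mathbb R^n$ corresponds to the empty link.

As a consequence, a point having the critical groups of a nondegenerate one can be deformed into a nondegenerate one, after the addition of squares. In general, however, neither the critical groups nor the Conley index determine the class, and uncountably many classes contain no analytic function. For smooth functionals on an infinite-dimensional Hilbert space whose Hessian is coercive on a subspace of finite codimension, the classification holds without adding squares.

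In Section 2, we define the link and prove its invariance. In Section 3, we prove two topological lemmas, which are used in Section 4 to construct critical points and homotopies. The main results are in Section 5.

## 2 Pseudo-Gradients and the Link of a Critical Point

We denote by $B_\rho$ and $\bar B_\rho$ the open and closed balls of radius $\rho$ about the origin. *Smooth* means $C^\infty$. A *compactum* is a finite-dimensional compact metrizable space, possibly empty, and $H^*$ is Čech cohomology, with integer coefficients unless others are shown. Simply connected spaces are understood to be connected.

A *germ* on $\mathbb R^n$ is a $C^1$ function $f$, defined near $0$, such that $f(0)=0$ and $0$ is an isolated critical point. Two germs $f_0,f_1$ are *homotopic* if, on some ball $B_\rho$, they belong to a family of germs $(f_\lambda)_{\lambda\in[0,1]}$ such that:

(f.1) $f_\lambda(x)$ and $f'_\lambda(x)$ are continuous on $[0,1]\times B_\rho$;

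(f.2) for every $\lambda$, the origin is the only critical point of $f_\lambda$ in $B_\rho$.

Two germs, possibly in different dimensions, are *stably homotopic* if they become homotopic after the addition of positive squares of new variables.

A *field* is a smooth vector field on a punctured neighborhood of $0$. It is *isolated*, with radius $\rho$, if it is defined near $\bar B_\rho\setminus\{0\}$ and no maximal orbit is contained in that set. Two isolated fields are *homotopic* if, near $0$, they are joined by a family of fields that is smooth in $(\lambda,x)$ for $x\ne0$ and isolated with a common radius.

After multiplication by a suitable positive function, a field or a family of fields extends smoothly by zero at the origin. This changes neither the oriented orbits nor the homotopy class. For an isolated field, every half-orbit contained in $\bar B_\rho$ tends to $0$.

A *pseudo-gradient* of $f$ is a field $\xi$ with $\xi f<0$. Pseudo-gradients are isolated and form a convex set. By a partition of unity, a homotopy of germs yields a homotopy of pseudo-gradients. For the converse we use Lyapunov functions of the kind introduced by Wilson and Yorke [21].

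**Lemma 2.1.** *Let $(\xi_\lambda)$ be a homotopy of isolated fields with radius $\rho$. There are smooth functions $p,q\ge0$ on $[0,1]\times\bar B_\rho$ such that:*

(a) *$p(\lambda,x)=0$ if and only if the backward $\xi_\lambda$-orbit of $x$ stays in $\bar B_\rho$, and $\xi_\lambda p<0$ where $p>0$;*

(b) *$q(\lambda,x)=0$ if and only if the forward $\xi_\lambda$-orbit of $x$ stays in $\bar B_\rho$, and $\xi_\lambda q>0$ where $q>0$.*

*Proof.* We may assume that the fields are smooth on $\mathbb R^n$ and have a common compact support. Let $\varphi^\lambda_t$ be their flows. Let $\omega\ge0$ be smooth, constant near infinity, and zero exactly on $\bar B_\rho$. Set
$$p(\lambda,x):=\int_0^\infty e^{-t^2}\omega(\varphi^\lambda_{-t}x)\,dt .$$
Each derivative of the flow grows at most exponentially in $t$, so $p$ is smooth. On $\bar B_\rho$ we have $\xi_\lambda p=-\int_0^\infty2te^{-t^2}\omega(\varphi^\lambda_{-t}x)\,dt$, which gives (a). Reversing time gives $q$. $\square$

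Since $p+q>0$ for $x\ne0$, the functions $(p-q)(\lambda,\cdot)$ form a smooth homotopy of germs with pseudo-gradients $\xi_\lambda$. Germs with a common pseudo-gradient are linearly homotopic. Thus *every isolated field is a pseudo-gradient of a smooth germ, and two germs are homotopic if and only if their pseudo-gradients are.* The homotopy can be taken smooth if the two germs are smooth.

For a single isolated field $\xi$, define the *unstable set* and the *link* by
$$W(\xi):=\{x\in\bar B_\rho:\ p(x)=0\},\qquad K(\xi):=W(\xi)\cap\{q=b\},$$
where $0<b<\min_{\partial B_\rho}(p+q)$. Each orbit issuing from $0$ crosses $K(\xi)$ once before leaving $\bar B_\rho$. Hence neither the germ of $W(\xi)$ at $0$ nor the homeomorphism type of $K(\xi)$ depends on the choices made.

A *block* of $\xi$ is a compact neighborhood $Q\subset B_\rho$ of $0$ which is a manifold with corners and has the following two properties. The field points outward along one face $E$, the *exit face* (possibly empty or disconnected), and inward along all other faces. No orbit returns to $Q$ after leaving it, as long as it stays in $\bar B_\rho$. For example, $\{p\le a,\ q\le b\}$ is a block if $(a,b)$ is a small positive regular value of $(p,q)$.

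**Lemma 2.2.** *Let $Q$ be a block of $\xi$ with exit face $E$, and let $W:=W(\xi)$. Then $W$ meets $\partial Q$ only in the interior of $E$, the set $W\cap Q$ is a cone over $W\cap E\cong K(\xi)$, and*
$$H^k(Q,E)\cong H^k(W\cap Q,W\cap E)\cong\tilde H^{k-1}(K(\xi)),\tag{2.1}$$
*the first isomorphism being given by restriction.*

*Proof.* The backward orbit of a point of $W\cap Q$ tends to $0$, so it cannot leave $Q$. Its forward orbit, unless constant, leaves through $E$. This gives the first two assertions.

For $c>0$, follow each orbit of $Q$ until it reaches $E$ or $\{p\le c\}$. The time needed is finite and continuous, so $Q$ deformation retracts onto $E\cup(Q\cap\{p\le c\})$. These sets decrease to $E\cup(W\cap Q)$ as $c\to0$. Continuity and excision for Čech cohomology give (2.1). $\square$

In particular, $H^*(K(\xi))$ is finitely generated. The space $Q/E$ represents the Conley index, and the proof shows that the inclusion of $(W\cap Q)/(W\cap E)$ into it is a shape equivalence, as in [19]. If $\xi$ is a pseudo-gradient of $f$, the groups $C_k(f):=H_k(Q,E)$ are the critical groups of $f$; see [4, 10].

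**Definition 2.3.** Two compacta $K_0,K_1$ have the same *cohomology type*, written $K_0\approx K_1$, if both embed in a compactum $K$ with $H^*(K,K_0)=H^*(K,K_1)=0$.

These relative groups then vanish for all constant coefficients. Gluing two compacta along a common subspace shows that $\approx$ is transitive. Mapping cylinders show that it is the equivalence relation generated by the maps inducing isomorphisms in $H^*$.

The next result is Conley's continuation argument, applied to links rather than to their suspensions.

**Proposition 2.4.** *Homotopic isolated fields have links of the same cohomology type.*

*Proof.* Let $p,q$ be given by Lemma 2.1, and fix $\lambda_0$. Choose $a,b>0$ such that $a+b<\min_{[0,1]\times\partial B_\rho}(p+q)$ and $(a,b)$ is a regular value of $(p,q)(\lambda_0,\cdot)$. For a compact interval $J$, possibly reduced to a point, set
$$Q_J:=\{(\lambda,x)\in J\times\bar B_\rho:\ p\le a,\ q\le b\},\quad E_J:=Q_J\cap\{q=b\},\quad K_J:=E_J\cap\{p=0\}.$$
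The proof of Lemma 2.2 applies with $\lambda$ as a parameter, since $Q_J\cap\{p=0\}$ deformation retracts onto $J\times\{0\}$. It gives isomorphisms $H^k(Q_J,E_J)\cong\tilde H^{k-1}(K_J)$ compatible with restriction to subintervals.

If $J$ is a small neighborhood of $\lambda_0$, the pair $(Q_J,E_J)$ is a trivial bundle over $J$. Hence $H^*(K_J,K_{\{\lambda\}})=0$ for all $\lambda\in J$, and the type of $K(\xi_\lambda)$ is locally constant. $\square$

An *extension* of an isolated field $\xi$ on $\mathbb R^n$ is a field $\zeta$ on $\mathbb R^n\times\mathbb R^k$ such that
$$\zeta(x,0)=(\xi(x),0),\qquad \zeta|y|^2<0\quad\text{for }y\ne0 .$$
It is isolated, with unstable set $W(\xi)\times\{0\}$. Extensions form a convex set, so they are all homotopic. If $\xi$ is a pseudo-gradient of $f$ and is smooth at $0$, then $(\xi,-y)$ is a pseudo-gradient of $f(x)+|y|^2$. Stable homotopy of germs thus amounts to homotopy of extensions of pseudo-gradients, and we use the same term for fields.

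An extension is *split* if its first component is a nonnegative multiple of $\xi(x)$. In that case, if $Q$ is a block of $\xi$ and $D$ is a small closed ball, $Q\times D$ is a block of $\zeta$ with exit face $E\times D$.

We write $K(f)$ for the link of a pseudo-gradient of $f$. By the above, its cohomology type is well defined and depends only on the stable homotopy class of $f$.

## 3 Nilpotent Neighborhoods and a Filling Lemma

We say that a compact subset $K_0$ of a manifold $E$ *generates* $E$ if each component $E'$ of $E$ contains exactly one component $K'$ of $K_0$, and $\pi_1(V)\to\pi_1(E')$ is onto for every connected open $V\subset E'$ containing $K'$.

The first lemma enlarges a compactum so that this property follows from cohomology alone. The use of nilpotent quotients is suggested by the completion of Bousfield and Kan [2].

**Lemma 3.1.** *Let $m\ge5$, and let $K\subset\mathbb R^{m-3}\subset\mathbb R^m$ be a compactum with $H^*(K)$ finitely generated. There are compact polyhedra $U_j\subset\mathbb R^m$, with $U_{j+1}\subset\operatorname{int}U_j$, whose intersection $L$ contains $K$, and such that:*

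(u.1) *$H^*(L,K)=0$;*

(u.2) *the components of $U_j$ have nilpotent fundamental groups, and $U_{j+1}\subset U_j$ induces a bijection on components and an epimorphism on each fundamental group;*

(u.3) *if $K_0\subset L$ is compact and $H^*(L,K_0)=0$, then $K_0$ generates every compact manifold containing some $U_j$ as a deformation retract.*

*Proof.* The set $K$ has finitely many components, and general position will keep the constructions for different components disjoint. So assume that $K$ is connected and nonempty. Let $P_j$ be connected compact polyhedral neighborhoods of $K$ in $\mathbb R^{m-3}$ decreasing to $K$. Let $G_j:=\pi_1(P_j)$, with a base point in $K$, and denote the lower central series by $\Gamma_1G=G$, $\Gamma_{c+1}G=[G,\Gamma_cG]$.

We claim that for each $c$ the tower $(G_j/\Gamma_cG_j)_j$ is Mittag-Leffler, that is, the images of the later terms in any given term stabilize. For large $j$, the map $H^1(P_j)\to H^1(K)$ is onto, and its kernel dies in $H^1(P_k)$ for large $k$. The image of $\operatorname{Hom}(H^1(P_k),\mathbb Z)$ in $\operatorname{Hom}(H^1(P_j),\mathbb Z)$ is then $\operatorname{Hom}(H^1(K),\mathbb Z)$. So the tower $H_1(P_j)/\text{torsion}$ is Mittag-Leffler, and so is the tower of finite torsion subgroups. The property passes to extensions, tensor powers and quotients. Since $\Gamma_cG_j/\Gamma_{c+1}G_j$ is a natural quotient of $H_1(P_j)^{\otimes c}$, the claim follows.

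Passing to a subsequence, we may assume that all $G_k$ with $k>j$ have the same image in $G_j/\Gamma_jG_j$. For $j\ge2$, set
$$R_j:=\ker\big(G_j\to G_{j-1}/\Gamma_{j-1}G_{j-1}\big).$$
The groups $G_j/R_j$ are finitely generated and nilpotent, hence finitely presented, and $G_{j+1}/R_{j+1}\to G_j/R_j$ is onto. Moreover, $R_{j+1}$ is mapped into $\Gamma_jG_j\subset[G_j,R_j]$.

Let $P'_j$ be obtained from $P_j$ by attaching finitely many 2-cells along normal generators of $R_j$. The boundary map $\pi_2(P'_j,P_j)\to R_j$ is onto and $G_j$-equivariant. Every element of $[G_j,R_j]$ is therefore the boundary of a product of elements $(g\cdot a)a^{-1}$ and their inverses, and such a product is zero in $H_2(P'_j,P_j)$. It follows that $P_{j+1}\subset P_j$ extends to a map $g_j:P'_{j+1}\to P'_j$ which is zero on the relative cellular chains.

By general position, we can inductively embed $P'_j$ in $\mathbb R^m$, extending the inclusion of $P_j$, and choose a regular neighborhood $U_j$ of it, so that $U_{j+1}\subset\operatorname{int}U_j$ and this inclusion corresponds to $g_j$ up to homotopy relative to $P_{j+1}$. Then (u.2) holds, and $H^*(L,K)=\varinjlim H^*(P'_j,P_j)=0$.

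To prove (u.3), let $E$ be such a manifold and let $V\supset K_0$ be connected and open in $E$. A proper subgroup of a finitely generated nilpotent group lies in a normal subgroup of prime index $\ell$. So if $\pi_1(V)\to\pi_1(E)$ is not onto, some nonzero class in $H^1(E;\mathbb Z/\ell)$ vanishes on $V$. It then vanishes on $K_0$, hence on $L$, hence on some $U_k$. This contradicts (u.2). $\square$

We recall two known results. The first is due to Geoghegan and Lacher [9]; the bound on the dimension comes from the minimal cell structure of a simply connected complex.

**Theorem 3.2.** *Let $A$ be the intersection of a decreasing sequence of simply connected compact polyhedra of dimension at most $s$, and let $H^*(A)$ be finitely generated. Then there is a map from $A$ to a simply connected compact polyhedron of dimension at most $s+1$ which is a shape equivalence, and so induces an isomorphism in $H^*$.*

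The second combines Smale's $h$-cobordism theorem [20] and Cerf's pseudo-isotopy theorem [3]; see [11] for manifolds with boundary.

**Theorem 3.3.** *Let $Z$ be a compact smooth cobordism of dimension at least $9$ between manifolds $\Sigma_0,\Sigma_1$, possibly with boundary, with a given product structure near its side. Assume that $Z,\Sigma_0,\Sigma_1$ are simply connected and $H_*(Z,\Sigma_1)=0$. Then there is a smooth function $(Z,\Sigma_0,\Sigma_1)\to([0,1],0,1)$ without critical points which equals the given projection near the side. Any two such functions are joined by a smooth path of such functions.*

For the next lemma, let $Q'\subset Q$ be compact $n$-dimensional manifolds with corners in $\mathbb R^n$, $n\ge6$, and let $E$ be a face of $Q$. Assume that $E':=Q'\cap\partial Q$ is a face of $Q'$ contained in the interior of $E$. Let $D'\subset\operatorname{int}D$ be concentric closed balls in $\mathbb R^3$, and set
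$$Z:=\overline{(Q\times D)\setminus(Q'\times D')}.$$
Let $\zeta$ be a smooth vector field near $\partial Z$. Assume that it points out of $Q\times D$ along $E\times D$, into $Q\times D$ along the other faces, and into $Q'\times D'$ along the faces other than $E'\times D'$. A *filling* is a smooth vector field on $Z$ which equals $\zeta$ near $\partial Z$ and has no complete orbit in $Z$.

**Lemma 3.4.** *If $Q$ and $E\cup Q'$ are simply connected and $H^*(Q,E\cup Q')=0$, then fillings exist, and any two are joined by a smooth path of fillings.*

*Proof.* Let $\Sigma_0$ and $\Sigma_1$ be the parts of $\partial Z$ where $\zeta$ enters and leaves $Z$. Thus $\Sigma_1=Z\cap\big((E\times D)\cup(Q'\times D')\big)$.

After retracting $D$ radially onto $D'$ in the case of $Z$ and $\Sigma_1$, each of $Z,\Sigma_0,\Sigma_1$ takes the form $(X\times S^2)\cup(X'\times\bar B^3)$ for a polyhedral pair $(X,X')$. Here $X=Q$ for $Z$ and $\Sigma_0$, and $X=E\cup Q'$ for $\Sigma_1$. Such a space is obtained from $X\times S^2$ by attaching cells of dimension at least 3, so it is simply connected. By excision,
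$$H_*(Z,\Sigma_1)\cong H_*(Q,E\cup Q')=0 .$$

Near $\Sigma_0\cap\Sigma_1$, the orbits of $\zeta$ cross $Z$ in short segments. Round the corners inside $\Sigma_0$ and $\Sigma_1$, keeping transversality, and remove a thin neighborhood of $\Sigma_0\cap\Sigma_1$ made of such segments. This takes place arbitrarily close to $\partial Z$. It produces a cobordism as in Theorem 3.3, whose side is a union of orbit segments.

A function $h$ given by that theorem satisfies $\zeta h>0$ near the boundary. A partition of unity yields a vector field that equals $\zeta$ near the boundary and strictly increases $h$; this is a filling.

Conversely, each orbit of a filling runs from $\Sigma_0$ to $\Sigma_1$, since the limit set of a half-orbit staying in $Z$ would contain a complete orbit. The normalized time along orbits is then a function as in Theorem 3.3. Given two fillings, join their time functions by a path, and apply the partition of unity with a parameter. $\square$

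## 4 Construction of Fields and of Homotopies

In the first statement, we denote by $t$ the first coordinate of $\mathbb R^d$, and we identify $\mathbb R^m$ with $\{1\}\times\mathbb R^m\times\{0\}$. For $X\subset\{t=1\}$, let $\widehat X:=\{0\}\cup\{sx:\ x\in X,\ 0<s\le1\}$ be the cone over $X$.

**Proposition 4.1.** *Let $U_j$ and $L$ be as in Lemma 3.1, and let $d:=2m+8$. There is an isolated field $\alpha$ on $\mathbb R^d$ such that:*

(a) *near the origin, $W(\alpha)=\widehat L$, and $\alpha(x)=x$ on this cone;*

(b) *$\alpha$ has arbitrarily small simply connected blocks, each with an exit face that lies in some hyperplane $\{t=r\}$ and contains some $rU_j$ as a deformation retract.*

*Proof.* We first work in $\mathbb R^N$, $N:=2m+5$. Fix $j$. By (u.2) and van Kampen's theorem, the polyhedra $U_j\cup\widehat U_k$, $k>j$, are simply connected. Their intersection $A:=U_j\cup\widehat L$ has finitely generated cohomology. Theorem 3.2 gives a map from $A$ to a simply connected polyhedron of dimension at most $m+2$, inducing an isomorphism in $H^*$. This map extends to some $U_j\cup\widehat U_k$, and up to homotopy we may take the extension to be simplicial.

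By general position, embed the mapping cylinder of the extension in $\{t\le1\}$, so that its source is embedded by inclusion and the rest lies in $\{t<1\}$. Scale the result by $1/3$, and add $\widehat U_j\cap\{t\ge1/3\}$. We obtain a simply connected polyhedron which contains $A$ and coincides with $\widehat U_j$ for $t>1/3$. The inclusion of $A$ into it induces an isomorphism in $H^*$.

Take a smooth regular neighborhood of this polyhedron in $\{t\le1\}$ which is conical for $t\ge1/2$. Scale it by a number $r_j\in\,]0,1[$, and prolong it conically up to $t=1$. We get a compact manifold $T_j$ with the following properties:

- $T_j$ is a simply connected neighborhood of $\widehat L$ in $\{t\le1\}$;
- $F_j:=T_j\cap\{t=1\}$ is a regular neighborhood of $U_j$, as thin as we wish, and $T_j$ coincides with $\widehat F_j$ for $t\ge r_j/2$;
- restriction gives an isomorphism
$$H^*(T_j,F_j)\cong H^*(\widehat L,L).\tag{4.1}$$

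Pass to a subsequence and let $r_j$ decrease to $0$ fast enough. Then $T_{j+1}$ lies in the interior of $T_j$ relative to $\{t\le1\}$, the $T_j$ decrease to $\widehat L$, and the sets $T_j\cap\{t\le r_j\}$ shrink to $0$.

Let $\tau$ be a smooth vector field on $\{t=1\}$ that vanishes on $L$ and points into each $F_j$ along $\partial F_j$. A sum of small fields supported near the disjoint hypersurfaces $\partial F_j$ will do. For $t>0$, set $v(x):=x+t\,\tau(x/t)$. Then $vt=t$, the field $v$ is radial on $\widehat L$, and it enters each $\widehat F_j$ along the lateral boundary.

Now let $z\in\mathbb R^3$ and $X_j:=T_j\times\bar B_{1/j}\subset\mathbb R^d$. Call *wall* of $X_j$ its boundary relative to $\{t\le1\}$. The walls are disjoint. Near the wall of $X_j$, choose a vector field pointing into $X_j$ and equal to $(v,-z)$ near $\{t\ge r_j\}$. On $X_j\cap\{t\ge r_j\}$, set $\alpha:=(v,-z)$.

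It remains to define $\alpha$ on the closure $Z_j$ of $(X_j\setminus X_{j+1})\cap\{t\le r_j\}$. Apply Lemma 3.4 with
$$Q:=T_j\cap\{t\le r_j\},\qquad Q':=T_{j+1}\cap\{t\le r_j\},\qquad E:=r_jF_j .$$
The set $E\cup Q'$ is simply connected by (u.2) and van Kampen's theorem. By (4.1) for $j$ and $j+1$, the map $H^*(Q,E)\to H^*(E\cup Q',E)$ is an isomorphism. So the lemma applies, and we let $\alpha$ be a filling on $Z_j$. This defines a smooth field on $X_1\setminus\{0\}$, since $\alpha=(v,-z)$ near each nonzero point of $\widehat L$.

The backward orbit of a point of $X_j\setminus X_{j+1}$ cannot enter $X_{j+1}$. It cannot remain in $X_j\cap\{t\ge r_j\}$, where $t$ decreases exponentially, nor in $Z_j$, nor can it pass from $Z_j$ to $\{t>r_j\}$. So it crosses the wall of $X_j$, and eventually leaves $X_1$. Thus only the points of $\widehat L$ have backward orbits in $X_1$. It follows that $\alpha$ is isolated and satisfies (a).

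An orbit leaving $X_j\cap\{t\le r_j\}$ continues in $X_j$ with $t$ increasing, so it does not return. For large $j$, these sets are the blocks required in (b). $\square$

The next lemma turns a conjugacy near an unstable set into an equality. The shears in its proof are a form of Klee's trick [15].

**Lemma 4.2.** *Let $\alpha,\beta$ be isolated fields on $\mathbb R^d$, and let $W_0:=W(\beta)$. Let $e$ be a diffeomorphism from an open neighborhood of $W_0\setminus\{0\}$ onto an open subset of $\mathbb R^d\setminus\{0\}$, such that $e_*\beta=\alpha$ and $e(w)\to e(0):=0$ as $w\to0$ in $W_0$. Then there are a split extension $\alpha'$ of $\alpha$ to $\mathbb R^{2d}$, and a field $\beta'$ homotopic to an extension of $\beta$, such that near the origin*
$$W(\beta')=e(W_0)\times\{0\},\qquad \alpha'=\beta'\ \text{ in a neighborhood of }W(\beta')\setminus\{0\}.$$

*Proof.* Using cutoffs with thin supports, choose smooth maps $h,g:\mathbb R^d\setminus\{0\}\to\mathbb R^d$, tending to $0$ at $0$, with $h=e$ near $W_0\setminus\{0\}$ and $g=e^{-1}$ near $e(W_0)\setminus\{0\}$. Let $\mu$ be smooth and positive off $0$, with $\mu\ge2(|g|+|h|)$ and $\mu(x)\to0$ as $x\to0$. Let $\theta$ be smooth with compact support, $\theta(0)=1$ and $|\nabla\theta|\le1$. For $\lambda\in[0,1]$, set
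$$S_\lambda(x,y):=\big(x,\ y+\lambda\theta(y/\mu(x))\,g(x)\big),\qquad S'_\lambda(x,y):=\big(x+\lambda\theta(x/\mu(y))\,h(y),\ y\big),$$
with $S_\lambda(0,y):=(0,y)$ and $S'_\lambda(x,0):=(x,0)$.

These are isotopies of homeomorphisms fixing the origin. They consist of diffeomorphisms off the origin: for instance, $S_\lambda$ perturbs $y$ by a contraction, and is the identity near $\{0\}\times(\mathbb R^d\setminus\{0\})$. Define $\Psi(w,y):=S_1^{-1}S'_1(-y,w)$. Then $\Psi$ is isotopic to the identity through maps of the same kind, so $\Psi_*$ preserves homotopy classes of isolated fields. Moreover,
$$\Psi(w,0)=(e(w),0)\qquad\text{for }w\text{ near }W_0\setminus\{0\}.$$

Let $\tilde\beta$ be the image under $\Psi$ of an extension of $\beta$. Set $u:=|y|^2\circ\Psi^{-1}$ and $Y:=\{u=0\}$. Near $\Delta:=(e(W_0)\setminus\{0\})\times\{0\}$, the manifold $Y$ coincides with $\{y=0\}$, and $\tilde\beta=(\alpha,0)$ on $Y$. There we also have $u=A_x(y,y)+O(|y|^3)$, with $A_x$ positive definite.

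Let $\chi\ge0$ be a compactly supported smooth function on $\mathbb R$, equal to 1 near 0, and consider the split extension
$$\alpha':=\big(\chi(|y|/|x|)\,\alpha(x),\ -\Lambda(x,y)\,y\big),$$
where $\Lambda$ is smooth and positive off the origin. Locally along $\Delta$, the first component contributes $O(|y|^2)$ to $\alpha'u$, and the second contributes $-2\Lambda A_x(y,y)+O(|y|^3)$. We can therefore choose $\Lambda$ so that, in some open neighborhood $O$ of $\Delta$, we have $\alpha'u<0$ off $Y$ and $\alpha'=\tilde\beta$ on $Y$.

Let $\gamma$ be a smooth function on the punctured space, with values in $[0,1]$, supported in $O$ and equal to 1 near $\Delta$. Set $\beta':=\gamma\alpha'+(1-\gamma)\tilde\beta$. This field equals $\tilde\beta$ on $Y$ and strictly decreases $u$ off $Y$. So $\Psi^*\beta'$ is an extension of $\beta$, and the conclusions follow. $\square$

We come to the construction of homotopies. The field $\beta$ is inserted into smaller and smaller blocks of $\alpha$, and Lemma 3.4 connects each insertion to the next one.

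**Proposition 4.3.** *Let $\alpha,\beta$ be isolated fields on $\mathbb R^d$, $d\ge6$, which coincide near $W(\beta)\setminus\{0\}$, so that $K(\beta)\subset K(\alpha)$. Assume that $H^*(K(\alpha),K(\beta))=0$. Assume also that $\alpha$ has arbitrarily small simply connected blocks whose exit face $E$ is generated by $W(\beta)\cap E$. Then $\alpha$ and $\beta$ are stably homotopic.*

*Proof.* Fix a common radius $\rho$. Let $W_0:=W(\beta)$, and let $p$ be the function given by Lemma 2.1 for $\beta$. Consider one of the given blocks $Q$, and set $Q^c:=Q\cap\{p\le c\}$. The set $W_0\cap Q$ is a cone over $W_0\cap E$, and it meets $\partial Q$ only in the interior of $E$. So, if $c$ is a small regular value of $p|_E$, then $Q^c$ is a manifold with corners. The field $\beta$ enters it along $\{p=c\}$ and leaves it along $E\cap Q^c$, near which $\alpha=\beta$.

We check the assumptions of Lemma 3.4 for $Q':=Q^c$. As in Lemma 2.2, the flow of $\beta$ deformation retracts $E\cup Q^c$ onto $E\cup Q^{c'}$ for $0<c'<c$, and
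$$H^*(E\cup Q^c,E)\cong H^*(W_0\cap Q,W_0\cap E).$$
Comparing with (2.1) for $\alpha$, and using $H^*(K(\alpha),K(\beta))=0$, we obtain $H^*(Q,E\cup Q^c)=0$.

Since $W_0\cap Q$ is contractible, it has an open neighborhood $V$ in $Q$ which is contained and null-homotopic in $Q^c$. Shrinking $V$, we may assume that it is connected and meets each component of $E$ in a connected set. As $W_0\cap E$ generates $E$, van Kampen's theorem shows that $\pi_1(V)\to\pi_1(E\cup V)$ is onto. For small $c'$, the homotopy equivalence $E\cup Q^{c'}\subset E\cup Q^c$ factors through $E\cup V$. Hence $E\cup Q^c$ is simply connected.

Multiplying $\alpha$ and $\beta$ by the same function, assume that both are smooth at $0$. Set $\tilde\alpha:=(\alpha,-z)$ and $\tilde\beta:=(\beta,-z)$, with $z\in\mathbb R^3$. Choose blocks $X_j:=Q_j\times D_j\subset B_\rho$ of $\tilde\alpha$, with $Q_j$ as above, such that $X_{j+1}\subset\operatorname{int}X_j$ and $\bigcap X_j=\{0\}$. Let $\mathcal V_j$ be the set of fields which:

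(v.1) equal $\tilde\alpha$ outside a compact subset of $\operatorname{int}X_j$;

(v.2) equal $\tilde\beta$ in a neighborhood of $(W_0\cap Q_j)\times\{0\}$, with the origin removed;

(v.3) have no maximal orbit contained in $X_j\setminus\{0\}$.

Every member of $\mathcal V_j$ is isolated with radius $\rho$. Indeed, a maximal orbit in $\bar B_\rho\setminus\{0\}$ would contain a point outside $X_j$, by (v.3). Since orbits of $\tilde\alpha$ do not return to $X_j$, one of the two half-orbits of this point would avoid $X_j$. It would be a half-orbit of $\tilde\alpha$ in $\bar B_\rho$ not tending to $0$, which is impossible. It follows also that $\mathcal V_{j+1}\subset\mathcal V_j$.

For small $c$ and a small ball $D'$, take $\tilde\alpha$ outside $X_j$, take $\tilde\beta$ on $Q_j^c\times D'$, and take a filling on the region $Z$ in between. The resulting field satisfies (v.1) and (v.2). An orbit contained in $X_j$ either lies in $Q^c_j\times D'$ or has a backward half in $Z$, so (v.3) holds as well. Conversely, any two members of $\mathcal V_j$ are of this form for the same $c$ and $D'$, if these are small enough. By Lemma 3.4, $\mathcal V_j$ is nonempty and any two of its members are joined by a smooth path in $\mathcal V_j$.

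Choose $\eta_j\in\mathcal V_j$. For $\lambda\in[1-\frac1j,1-\frac1{j+1}]$, let $\xi_\lambda$ run through a path from $\eta_j$ to $\eta_{j+1}$ in $\mathcal V_j$, stationary near its ends. Set $\xi_1:=\tilde\alpha$. For $\lambda\ge1-\frac1j$ we have $\xi_\lambda=\tilde\alpha$ outside $X_j$, so the family is smooth on $[0,1]\times(\bar B_\rho\setminus\{0\})$. All its members are isolated with radius $\rho$, and $\xi_0=\tilde\beta$ near the origin. $\square$

## 5 Classification of Isolated Critical Points

The following is the main result of the paper.

**Theorem 5.1.** *Two germs $f_0$ and $f_1$ are stably homotopic if and only if $K(f_0)\approx K(f_1)$. A compactum has the cohomology type of the link of a germ if and only if its cohomology is finitely generated. The germ can then be taken smooth, on a space whose dimension depends only on that of the compactum.*

*Proof.* Both conditions were shown to be necessary in Section 2. If $H^*(K)$ is finitely generated, embed $K$ in $\mathbb R^{m-3}$, with $m$ depending only on $\dim K$. Lemma 3.1 and Proposition 4.1 give an isolated field with link $L\approx K$. This field is a pseudo-gradient of a smooth germ.

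Now let $\xi_i$ be a pseudo-gradient of $f_i$ on $\mathbb R^{n_i}$, smooth at $0$. Its link $K_i$ lies in the hypersurface $M_i:=\{q_i=b_i\}\cap B_\rho$, which is transverse to $\xi_i$. Assume that $K_0$ and $K_1$ embed in a compactum $K$ with $H^*(K,K_i)=0$. Replacing $K$ by $K\times[0,1]$, we may assume that they are disjoint in $K$.

We embed $K$ in some $\mathbb R^{m-3}$ so that, on $K_i$, the embedding is the inclusion $K_i\subset\mathbb R^{n_i}\subset\mathbb R^{m-3}$ followed by a translation. To do so, regard $K$ as a subset of a Euclidean space, extend the prescribed embedding of $K_0\cup K_1$ to a continuous map $g$ on $K$, and use $x\mapsto(g(x),\delta(x),\delta(x)x)$, where $\delta$ is the distance to $K_0\cup K_1$. Let $L\supset K$ be given by Lemma 3.1, and let $\alpha$ on $\mathbb R^d$ be given by Proposition 4.1. We have $H^*(L,K_i)=0$. It suffices to show that each $\xi_i$ is stably homotopic to $\alpha$.

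Let $\beta:=(\xi_i,-y)$ on $\mathbb R^d$. The hypersurface $M_i\times\mathbb R^{d-n_i}$ is transverse to $\beta$ along $K_i$. The copy of $M_i$ in $\mathbb R^m\subset\{t=1\}$ has trivial normal bundle in $\{t=1\}$. So, for small $r>0$, the embedding $K_i\to rL$ extends to a diffeomorphism between a neighborhood of $K_i$ in that hypersurface and a neighborhood of $rK_i$ in $\{t=r\}$.

Extend this diffeomorphism along the backward flows of $\beta$ and $\alpha$. The extension is a local diffeomorphism that embeds the cone of backward orbits of $K_i$, with its vertex removed. It is therefore an embedding on a neighborhood of that set. After reducing the radius of $\beta$, we obtain a map $e$ as in Lemma 4.2, with $e(W(\beta))=\widehat K_i$ near the origin.

Let $\alpha',\beta'$ be the fields given by Lemma 4.2. Their links are $L$ and $K_i$. Since $\alpha'$ is split, it has arbitrarily small simply connected blocks, whose exit faces contain some $rU_j$ as a deformation retract. By (u.3), these faces are generated by their intersections $rK_i$ with $W(\beta')$. Proposition 4.3 shows that $\alpha'$ and $\beta'$ are stably homotopic, which completes the proof. $\square$

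We first deduce cases in which the stability theorem for critical groups has a converse.

**Corollary 5.2.** (a) *The stable homotopy classes of germs with $C_2(f)=0$ correspond bijectively to the homotopy types of compact polyhedra whose components are simply connected.*

(b) *If $C_k(f)=\mathbb Z$ and all other critical groups vanish, then $f$ is stably homotopic to a nondegenerate quadratic form of index $k$. If all critical groups vanish, then $f$ is stably homotopic to $x^3$.*

*Proof.* (a) By (2.1), the group $C_1(f)$ is free, and $C_2(f)=0$ if and only if $H^1(K(f);\mathbb Z/\ell)=0$ for all primes $\ell$. Assume this, and apply Lemma 3.1 to $K(f)$. By (u.2), $H^1(U_j;\mathbb Z/\ell)$ injects into $H^1(L;\mathbb Z/\ell)=0$. The nilpotent fundamental groups of the components of $U_j$ are therefore trivial. Theorem 3.2, applied to each component of $L$, gives a polyhedron $P\approx K(f)$ with simply connected components.

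Let two such polyhedra $P_0,P_1$ embed in $K$ as in Definition 2.3. By obstruction theory on each component, $K$ retracts onto $P_0$. The induced map $P_1\to P_0$ is an isomorphism in cohomology, hence a homotopy equivalence. Theorem 5.1 now gives (a).

(b) The links of the model germs are $S^{k-1}$ and a point. Except when $k=2$, the claim follows from (a), since the homology determines the homotopy type in these cases. For $k=2$, a generator of $H^1(K(f))$ defines a map $K(f)\to S^1$ inducing an isomorphism in $H^*$. $\square$

For the next result, let $g$ be a smooth function on $S^{n-1}$ having $0$ as a regular value. Then $f(x):=|x|^2g(x/|x|)$ is a germ, and
$$K(f)\approx\{g\le0\}.\tag{5.1}$$
To see this, let $[-\delta,\delta]$ consist of regular values of $g$, and let $\chi\ge0$ be smooth and positive exactly on $]-\delta,\delta[$. In polar coordinates, $-g\,r\partial_r-\chi(g)\nabla g$ is a pseudo-gradient of $f$. Its unstable set is the cone over $\{g\le-\delta\}\cong\{g\le0\}$.

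**Corollary 5.3.** (a) *There are infinitely many germs on $\mathbb R^4$ with Conley index $S^2\vee S^2\vee S^3$, no two of which are stably homotopic.*

(b) *If two germs $f_0,f_1$ have the same Conley index, then $f_0(x)-t^2$ and $f_1(x)-t^2$ are stably homotopic.*

*Proof.* (a) Let $\{g\le0\}\subset S^3$ be the exterior of two disjoint circles with linking number $\ell\ge1$. Its cohomology is $\mathbb Z^2$ in degree 1 and $\mathbb Z$ in degree 2, and cup products generate a subgroup of index $\ell$ in the latter group. By (5.1), different values of $\ell$ give different classes. The Conley index is the suspension of the exterior. It is simply connected, with reduced homology $\mathbb Z^2$ in degree 2 and $\mathbb Z$ in degree 3, so it is $S^2\vee S^2\vee S^3$.

(b) Let $\xi$ be a pseudo-gradient of $f_i$, smooth at $0$. The field $(\xi,t)$ is a pseudo-gradient of $f_i(x)-t^2$, with unstable set $W(\xi)\times\mathbb R$. Its link consists of two cones over $K(\xi)$, glued along $K(\xi)$. Collapsing one of them and using Lemma 2.2, we obtain a map to the Conley index of $f_i$ that induces an isomorphism in $H^*$. Apply Theorem 5.1. $\square$

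**Corollary 5.4.** *For some $n$, there is a continuum of smooth germs on $\mathbb R^n$ with the same critical groups, no two of which are stably homotopic. Only countably many of them are stably homotopic to a real analytic germ.*

*Proof.* Let $M_j:=S^3\cup_{3^j}e^4$ be the Moore space with $H_3(M_j)=\mathbb Z/3^j$. Since $\pi_4(M_j)=0$, homotopy classes of maps between these spaces correspond to homomorphisms of $H_3$. For a 3-adic integer $u\equiv4\pmod9$, consider the mapping torus of multiplication by $u$ on $M_j$. The reductions $M_{j+1}\to M_j$ extend to maps of these tori over $S^1$. Let $K_u$ be the inverse limit, a compactum of dimension at most 5.

We have $\varinjlim H^4(M_j)=\mathbb Z/3^\infty$, and on this group $u-1$ is onto with kernel $\mathbb Z/3$. By the Wang sequence, the nonzero cohomology groups of $K_u$ are $\mathbb Z,\mathbb Z,\mathbb Z/3$, in degrees $0,1,4$. Theorem 5.1 realizes all the $K_u$ by smooth germs in one dimension, and these germs have the same critical groups.

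For $v\equiv1\pmod3$, let $A_{k,v}$ be the local system on $S^1$ with fiber $\mathbb Z/3^k$ and monodromy $v$. With a suitable orientation of $S^1$, the Wang sequence gives
$$H^3(K_u;A_{k,v})\cong\{a\in\mathbb Z/3^k:\ (u-v)a=0\}.$$
Suppose that $K_u$ and $K_{u'}$ embed in $K$ as in Definition 2.3. A generator of $H^1(K)$ gives a map $K\to S^1$ which, up to homotopy and orientation, extends both projections. The system $A_{k,v}$ has a finite filtration with constant quotients $\mathbb Z/3$. So both inclusions induce isomorphisms with these coefficients. Taking $v=u$ and all $k$, we find $u'=u^{\pm1}$. Since $u^{-1}\equiv7\pmod9$, we get $u'=u$.

Finally, let $f$ be analytic. By the conic structure of analytic sets, for $0<\delta\ll r\ll1$ the set $N:=\bar B_r\cap\{|f|\le\delta\}$ is contractible, and $f|_{\partial B_r}$ has no critical point in $N$. Choose a pseudo-gradient tangent to $\partial B_r$ along $N$, and set $E:=N\cap\{f=-\delta\}$. The images of $N$ under the flow stopped at $E$ decrease to $E\cup(W\cap N)$, so (2.1) holds for $(N,E)$. As $N$ is contractible, it follows that $K(f)\approx E$. Compact polyhedra have only countably many homotopy types. $\square$

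Now let $X$ be an infinite-dimensional real Hilbert space. Let $\mathcal F$ be the class of smooth functions $f$, defined near $0\in X$, such that $f(0)=0$, the origin is an isolated critical point, and $f''(0)$ is coercive on a closed subspace of finite codimension. A homotopy in $\mathcal F$ is a family in $\mathcal F$ that is smooth in $(\lambda,x)$ and satisfies (f.2).

**Corollary 5.5.** *The homotopy classes in $\mathcal F$ correspond bijectively to the cohomology types of compacta with finitely generated cohomology.*

*Proof.* We use the reduction of Gromoll and Meyer [10]. Let $Y$ be a finite-dimensional subspace such that $f''(0)$ is coercive on $Y^\perp$. For small $y\in Y$, let $\psi(y)$ be the minimum point near $0$ of $w\mapsto f(y+w)$ on $Y^\perp$. Then $f_Y(y):=f(y+\psi(y))$ is a smooth germ on $Y$.

The function $f$ is homotopic to $f_Y(y)+|w|^2$. To see this, use first the family $f(y+w+\lambda\psi(y))$, and then linear interpolation. Along the latter, the derivative in $w$ vanishes only at $w=0$, where the derivative in $y$ is $f_Y'(y)$. The same argument shows that the stable class of $f_Y$ is unchanged when $Y$ is enlarged.

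Along a homotopy in $\mathcal F$, one $Y$ serves for all $\lambda$ by compactness, and the reductions form a homotopy of germs. Conversely, a stable homotopy between two reductions can be taken smooth and realized on a larger subspace $Y$. Adding $|w|^2$ then gives a homotopy in $\mathcal F$. Since every smooth germ is a reduction, Theorem 5.1 gives the conclusion. $\square$

**Remark 5.6.** (a) In finite dimension, the addition of squares cannot be omitted, because an actual homotopy also preserves the type of $K(-f)$. In (5.1), let $\{g\le0\}\subset S^2$ consist of two parallel bands and a disk. The disk may lie between the bands or in a polar cap. The two links are homeomorphic, but the components of $\{g\ge0\}$ have first Betti numbers $0,0,2$ in one case and $0,1,1$ in the other. For minimum points and $n\ne4,5$, no squares are needed, by [16].

(b) The use of the $h$-cobordism theorem for families of isolated critical points goes back to Lê and Ramanujam [17] and to King [14], and Cerf's theorem is used for minimum points in [16]. In Theorem 5.1 the fundamental group of the link is arbitrary. It is Lemma 3.1 that makes the simply connected versions of these theorems sufficient.

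(c) Theorem 5.1 concerns homotopies satisfying (f.1). We do not classify critical points of merely continuous or lower semicontinuous functions, in the sense of the slopes used in [6, 7, 12].
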